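# THE SMART TYPE AS NUMÉRAIRE: A Short Proof of Global Stability for Algorithmic Learning Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the global stability theorem of Anderlini and Sabourian (1995). The theorem says that the frequencies of algorithmic learning rules converge, for any game and any computable selection dynamics, once a 'smart' rule has entered each population. The proof measures all frequencies in units of the smart rule's frequency. Selection and death can then only lower them, and convergence follows from one inequality, used twice. The argument dispenses with the assumption that death rates are summable. It also shows that no mass escapes in the limit.

JEL Classification: C72, C73, D83.

Keywords: Evolution, Learning Rules, Computability, Numéraire.

## 1. Introduction

### 1.1. Motivation

Evolutionary dynamics over the actions of a game may cycle for ever. Anderlini and Sabourian (1995), henceforth AS, let selection operate on computer programs instead, and allow programs to enter and leave. Their main result (AS, Theorem 1) is that all population frequencies converge if each population eventually receives a 'smart' program, one which always picks a growth-maximizing action. Their other stability results (AS, Theorems 3 and 4) are applications of this one.

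Most of the original proof is spent on estimating how far a frequency can move, up or down, under the joint effect of selection, birth and death. The purpose of this paper is to show that a change of units makes these estimates unnecessary.

### 1.2. Related Arguments

I know of no proof of the theorem other than that of AS. The model and the construction of a smart type by simulation are theirs. So is the observation that the smart type's frequency is nearly increasing.

The tools used here are familiar elsewhere. Ratios of shares are standard in the study of selection in games (Samuelson and Zhang 1992) and in markets (Blume and Easley 1992). The closest idea is the *numéraire portfolio* of Long (1990), relative to which the wealth from any other strategy is a supermartingale. Drokin and Zhitlukhin (2020) use a related property to keep an investor's share away from zero in a market with a fixed set of investors. Making a nearly decreasing sequence decreasing, by adding the tail of a series, is the device behind the theorem of Robbins and Siegmund (1971). None of these results is invoked below. What is added here is that a single ratio inequality, applied to *sets* of types, deals with selection, birth and death together.

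### 1.3. Outline of Argument and Results

Divide every frequency by that of the smart type. No survivor outgrows the smart type, and a type which dies drops to zero. Thus only births can raise the ratio attached to a set of types. Applied to the whole population, this fact keeps the smart type's frequency away from zero. Applied to an arbitrary set, it then gives convergence.

Sections 2 and 3 describe the model. Section 4 states the stability results, Section 5 derives the Nash property of limit points, and Section 6 compares the two proofs. Appendix A states the textbook facts on computability which are needed. Appendix B contains the proofs, the first two of which make up the entire proof of the main theorem.

## 2. Algorithms and Notation

Turing machines are identified with their Gödel numbers, and $\varphi_x(n)$ is the output, if any, of machine $x$ on input $n$. Actions, rational numbers and finite lists are identified with their codes in $\mathbb N$. A computable function is *total* if it is defined on every input. The symbol $\simeq$ denotes equality of partial functions.

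## 3. The Model

### 3.1. The Game and the Types

Fix a finite game $\Gamma=\{\mathcal A_i,\pi_i\}_{i=1}^N$, with one population for each player. A *type* for population $i$ is a machine which halts on every input with an output in $\mathcal A_i$. At date $t=0,1,\ldots$, population $i$ is a probability distribution $P_i^t$ on $\mathbb N$ whose support $\mathcal T_i^t$ is a finite set of types. For $X\subseteq\mathbb N$, write $P_i^t(X)=\sum_{x\in X}P_i^t(x)$.

The *outcome path* $\hat h^t$ records the actions of all types before date $t$. An information function $Z$ turns it into a signal $h^t=Z(\hat h^t)$, and type $x$ plays $\varphi_x(h^t)$. The resulting distribution of actions in population $i$ is $Q_i^t$. The profiles of these distributions across populations are $P^t$ and $Q^t$.

### 3.2. Selection, Birth and Death

Selection assigns to $x\in\mathcal T_i^t$ the growth rate $g_i^t(x)=G_i[\varphi_x(h^t),Q^t]$, where

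$$g_i^t(x)>-1\qquad\text{and}\qquad\sum_{x\in\mathcal T_i^t}P_i^t(x)\,g_i^t(x)=0.\tag{1}$$

No relation between $G_i$ and payoffs is assumed.

A birth function $B_i$ maps $\hat h^{t+1}$ to a finite set of types outside $\mathcal T_i^t$, together with their positive frequencies at $t+1$. These add up to the *birth rate* $b_i^{t+1}<1$. On the empty path, $B_i$ gives $P_i^0$. A death function $D_i$ maps $\hat h^{t+1}$ to a proper subset of $\mathcal T_i^t$, whose members have frequency zero at $t+1$. The other members of $\mathcal T_i^t$ are the *survivors*, and for them

$$P_i^{t+1}(x)=\lambda_i^t\,\bigl(1+g_i^t(x)\bigr)\,P_i^t(x),\tag{2}$$

where $\lambda_i^t>0$ is the constant which makes $P_i^{t+1}$ add up to one.[^1]

The quadruple $F=\{G,B,D,Z\}$ is called the *overall dynamics*. Its *support* in population $i$ is $\mathcal L_i=\bigcup_t\mathcal T_i^t$. Two assumptions are maintained throughout.

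**ASSUMPTION 1** *(Summable Births): $\sum_{t\ge1}b_i^t<\infty$ for every $i$.*

**ASSUMPTION 2** *(Top Performers Survive): Any type which maximizes $g_i^t$ over $\mathcal T_i^t$ survives to date $t+1$.*

These are Assumptions 6 and 7 of AS, without their requirement that death rates be summable.

### 3.3. Computability Assumptions

**DEFINITION 1** *(Computable Dynamics and Bases): The overall dynamics $F$ are computable if birth frequencies are rational, each $G_i$ is rational-valued and computable on rational profiles, each $B_i$ and $D_i$ is computable, $Z$ is computable, and a total computable 'clock' $T$ satisfies $T(Z(\hat h^t))=t$ for all outcome paths. A basis for $F$ is a list $f\in\mathbb N^{3N+1}$ of machines computing the $G_i$, $B_i$, $D_i$ and $Z$.*

As in the construction of AS, the clock is held fixed and programs may call it.[^2]

## 4. Stability Results

### 4.1. Preliminaries

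**DEFINITION 2** *(Smart Type): A type $s$ for population $i$ is smart in $F$ if, at every date $t$, the action $\varphi_s(h^t)$ maximizes $G_i[\,\cdot\,,Q^t]$ over $\mathcal A_i$.*

A smart type can be obtained by running the system forward.

**LEMMA 1** *(Computing a Smart Type): For each $i$ there is a total computable function $K_i$ such that, whenever $f$ is a basis for $F$, the machine $K_i(f)$ is a smart type for population $i$ in $F$.*

PROOF: See Appendix B.

### 4.2. Stability with a 'Grain of Truth'

Borrowing a term from Kalai and Lehrer (1993), AS speak of a 'grain of truth' when the smart types belong to the support. The reason it gives stability can be read off (2). The factor $\lambda_i^t$ carries the whole effect of birth and death on the survivors, and it cancels from the ratio of any two of their frequencies.

**THEOREM 1** *(Global Stability): Let $F$ be any overall dynamics. If $\mathcal L_i$ contains a smart type, then $\lim_{t\to\infty}P_i^t(X)$ exists for every $X\subseteq\mathbb N$.*

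*In particular, let $F$ be computable with basis $f$. Then the smart types $\bar x_i=K_i(f)$ are effectively computable from $f$, and if $\bar x_i\in\mathcal L_i$ for all $i$, then $\lim_{t\to\infty}P_i^t(x)$ exists for all $i$ and all $x\in\mathbb N$.*

PROOF: See Appendix B.

The second paragraph is Theorem 1 of AS. Since infinitely many types may be born, convergence type by type leaves open the possibility that every frequency tends to zero. The proof rules this out.

**COROLLARY 1** *(No Escape of Mass): If $\mathcal L_i$ contains a smart type, then $P_i^t$ converges in total variation to a probability distribution on $\mathbb N$.*

PROOF: See Appendix B.

Whether the hypothesis can be met is a separate question, which calls for some care.

**REMARK 1** *(Self-Simulation): The program used for Lemma 1, like that of AS, runs every type present at $t$ before it acts. If it were itself present, it would wait for its own answer and never halt. That particular Gödel number therefore cannot lie in the support. Theorem 1, however, accepts any smart type, however programmed, and so holds for any functions $K_i$ with the property in Lemma 1.*

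Such circularity is well known in the grain of truth literature (see Leike, Taylor, and Fallenstein 2016). Here it can be avoided in some systems by letting the program act as soon as it knows a best action. This yields the existence statement in Theorem 2 of AS.

**THEOREM 2** *(A Grain of Truth is Possible): The functions $K_i$ of Lemma 1 can be chosen so that some computable overall dynamics have a basis $f$ with $K_i(f)\in\mathcal L_i$ for all $i$.*

PROOF: See Appendix B.

### 4.3. Stability for Classes of Bases

**THEOREM 3** *(Stability with Large Support): Let $\mathcal R$ be any set of bases. If $F$ has a basis in $\mathcal R$ and $K_i(\mathcal R)\subseteq\mathcal L_i$ for all $i$, then all population frequencies converge.*

PROOF: If $f\in\mathcal R$ is a basis for $F$, then $K_i(f)\in\mathcal L_i$ for all $i$, and Theorem 1 applies. Q.E.D.

Theorem 3 of AS is the case in which $\mathcal R$ is recursively enumerable. Their Theorem 4 is the case in which $\mathcal R$ consists of the lists which are provably bases, in a formal system that is sound for such statements. Their Theorem 5 is a separate existence claim concerning formal number theory, and it is neither used nor asserted here.

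## 5. Limit Points of the Action Frequencies

The selection dynamics are *continuous* if each $G_i[a,Q]$ is continuous in $Q$. They are *monotonic* if, for all $i$, $Q$ and $a,a'\in\mathcal A_i$, the inequality $\pi_i(a,Q_{-i})>\pi_i(a',Q_{-i})$ between expected payoffs implies $G_i[a,Q]>G_i[a',Q]$.

The smart type's frequency settles at a positive level, so in the limit no action can offer positive growth. This gives Theorem 6 of AS. The reasoning is essentially theirs, and goes back to Nachbar (1990) among others.

**THEOREM 4** *(Nash Limit Points): Suppose that the selection dynamics are continuous and monotonic, and that every $\mathcal L_i$ contains a smart type. Then every limit point of $Q^t$ is a Nash equilibrium of $\Gamma$.*

PROOF: See Appendix B.

## 6. Concluding Remarks

The two proofs of the main theorem share the construction of the smart type. After that, AS take three steps. They bound the absolute change in each frequency in terms of the top growth rate and the birth and death rates (their Lemma B.1, displays B.3 to B.10). They then evaluate an infinite product of growth and normalization factors (their Lemma B.2). Finally, they show that non-convergence would push the smart type's frequency above one.

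Here the one-sided inequality (B.1) below replaces these steps. It contains no growth rate, death rate or normalization factor, so none of them has to be estimated. This is also why the proof needs neither summable deaths nor the zero-mean condition in (1).

## APPENDIX A

The following can be found in Rogers (1967) or Cutland (1980). The last is used only for Theorem 2.

**THEOREM A.1** *(Universal Machine): The partial function $(x,n)\mapsto\varphi_x(n)$ is computable.*

**THEOREM A.2** *(s-m-n): For every computable partial function $C$ there is a total computable $K$ with $\varphi_{K(f)}(n)\simeq C(f,n)$ for all $f$ and $n$.*

**THEOREM A.3** *(Recursion Theorem): For every computable partial function $C$ there is an $e$ with $\varphi_e(n)\simeq C(e,n)$ for all $n$.*

## APPENDIX B

**PROOF OF LEMMA 1:** On input $(f,n)$, compute $t=T(n)$ and run the system described by $f$, using Theorem A.1. The birth machines give $P^0$. Given $\hat h^u$ and $P^u$, compute $h^u$ and run on it the finitely many types present. This gives $Q^u$ and $\hat h^{u+1}$. The selection, birth and death machines then give $P^{u+1}$ by rational arithmetic. On reaching $Q^t$, output the first action which maximizes $G_i[\,\cdot\,,Q^t]$, and call it $C_i(f,n)$.

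If $f$ is a basis, every step halts for every $n$, and $C_i(f,h^t)$ maximizes growth at date $t$. Theorem A.2 applied to $C_i$ gives $K_i$. Q.E.D.

**PROOF OF THEOREM 1:** Drop the index $i$, and let $s$ be a smart type present at date $\tau$. By Assumption 2, $s$ is present at every $t\ge\tau$. For such $t$ and any survivor $x$, equation (2) gives

$$\frac{P^{t+1}(x)}{P^{t+1}(s)}=\frac{1+g^t(x)}{1+g^t(s)}\cdot\frac{P^t(x)}{P^t(s)}\le\frac{P^t(x)}{P^t(s)}.$$

Sum over the survivors in a set $X\subseteq\mathbb N$. Their total frequency at $t+1$ is at least $P^{t+1}(X)-b^{t+1}$, so

$$\frac{P^{t+1}(X)-b^{t+1}}{P^{t+1}(s)}\le\frac{P^t(X)}{P^t(s)}.\tag{B.1}$$

For $X=\mathbb N$, this says that $P^{t+1}(s)\ge(1-b^{t+1})P^t(s)$. Hence $P^t(s)\ge c$ for all $t\ge\tau$, where $c=P^\tau(s)\prod_{u>\tau}(1-b^u)$. The constant $c$ is positive because the $b^u$ are less than one and summable.

For arbitrary $X$, (B.1) now shows that the non-negative sequence

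$$V^t(X)=\frac{P^t(X)}{P^t(s)}+\frac1c\sum_{u>t}b^u\tag{B.2}$$

is non-increasing, so it converges. Its second term tends to zero, so $P^t(X)/P^t(s)$ converges. The case $X=\mathbb N$ shows that $1/P^t(s)$ converges to a limit of at least one. Dividing, $P^t(X)$ converges. The second paragraph of the theorem follows by Lemma 1. Q.E.D.

**PROOF OF COROLLARY 1:** Keep the notation above, let $P^\infty(x)=\lim_u P^u(x)$, and let $\varepsilon_t$ be the second term in (B.2). Fix $t\ge\tau$ and take $X=\mathbb N\setminus\mathcal T^t$. For $u\ge t$,

$$P^u(X)\le V^u(X)\le V^t(X)=\varepsilon_t.$$

Taking limits on finite subsets of $X$ gives $\sum_{x\in X}P^\infty(x)\le\varepsilon_t$. Since $\mathcal T^t$ is finite, $\limsup_u\sum_x|P^u(x)-P^\infty(x)|\le2\varepsilon_t$. Letting $t\to\infty$ gives convergence in total variation, and hence $\sum_xP^\infty(x)=1$. Q.E.D.

**PROOF OF THEOREM 2:** Change the last stage of the program in Lemma 1. Compute $P^t$ and $h^t$ as before, which requires only the actions taken before $t$. Then run the types present at $t$ in parallel. At the outset, and after each answer, list the finitely many profiles $Q$ which the outstanding answers could produce. If some action maximizes $G_i[\,\cdot\,,Q]$ for all of them, output the first such action and stop. When $f$ is a basis, the true $Q^t$ is always on the list, and the test succeeds at the latest when all types have answered. The resulting $K_i$ therefore satisfy Lemma 1.

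Now pick $a_i^*\in\mathcal A_i$ for each $i$, and set

$$G_i[a,Q]=\tfrac12\bigl(\mathbf 1\{a=a_i^*\}-Q_i(a_i^*)\bigr).$$

This satisfies (1), and $a_i^*$ is its unique maximizer for every $Q$. Take any computable $Z$ with clock $T$, no deaths, and no births after date 0. Given $e\in\mathbb N$, let $P_i^0$ be uniform on the set consisting of the machine numbered $\varphi_e(i)$ and one constant machine for each action. By Theorem A.2, a list $f(e)$ of programs for these instructions is a total computable function of $e$. By Theorem A.3, there is an $e$ with $\varphi_e(i)=K_i(f(e))$ for $i=1,\ldots,N$. Put $f=f(e)$.

By induction on $t$, each $K_i(f)$ outputs $a_i^*$ on every $n$ with $T(n)=t$. Indeed, its calls to types at earlier dates halt by the induction hypothesis, and its test at date $t$ succeeds at the outset. Hence all the machines in the initial populations are types, $f$ is a basis, and $K_i(f)\in\mathcal L_i$ for all $i$. Q.E.D.

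**PROOF OF THEOREM 4:** Let $s\in\mathcal L_i$ be smart. By the proof of Theorem 1, $P_i^t(s)$ has a positive limit. Summing (2) over the survivors and using (1) gives $1-b_i^{t+1}\le\lambda_i^t$. Therefore, once $s$ is present,

$$1+\max_aG_i[a,Q^t]=\frac{P_i^{t+1}(s)}{\lambda_i^tP_i^t(s)}\le\frac{P_i^{t+1}(s)}{(1-b_i^{t+1})P_i^t(s)}\longrightarrow1.$$

Let $\bar Q$ be a limit point of $Q^t$. By continuity, $G_i[a,\bar Q]\le0$ for all $a$. By continuity and (1), $\sum_a\bar Q_i(a)G_i[a,\bar Q]=0$. Every action in the support of $\bar Q_i$ therefore has growth rate zero, which is maximal. By monotonicity, no action earns more than it does against $\bar Q_{-i}$. This holds for every $i$, so $\bar Q$ is a Nash equilibrium. Q.E.D.

[^1]: In the notation of AS, $\lambda_i^t=1-n_i^{t+1}=(1-b_i^{t+1})/(1-d_i^{t+1})$. The death rate $d_i^{t+1}$ is the mass of the dying types after selection, as the adding-up identity in their footnote 10 requires.

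[^2]: The implication in Theorem 1 does not depend on this convention. Without access to $T$, the program in Lemma 1 can simulate the system until $h^t$ equals its input. Signals at different dates are distinct, so it takes the same action at every date, though it does not halt on inputs which never occur.
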